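\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}

\title{The number of sampling stages needed to estimate a function of the gamma scale parameter with bounded risk and finite expected sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a gamma population with known shape $\alpha$ and unknown scale $\beta$. We ask which functions $g(\beta)$ can be estimated in $k\ge2$ sampling stages, from a pilot sample of size $m$, so that for all $\beta$ the mean squared error is below a prescribed level and the expected sample size is finite. The answer is a test made up of an integral condition at $\beta=0$ and a power bound at $\beta=\infty$. The test is necessary for every $g$. It is sufficient when $g$ is continuously differentiable and is convex or concave near each end of the parameter space, and for $k\ge3$ the procedure can then be made asymptotically first-order efficient. The resulting hierarchy is strict. Each additional stage, and each additional pilot observation, makes new smooth monotonic functions estimable, and one more stage does more than any increase of the pilot size. Polynomial growth, on which the bounded variance theory of Hu, Alanazi and Wang rests, corresponds to the lowest level $k=2$. For the return period $1/\Pr(X>c)$ no bounded number of stages suffices. With finite expected sample size, the best possible tail of the number of stages is then the reciprocal of an exponential tower, up to a bounded shift of its height.
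\end{abstract}

\section{Introduction}

Gamma distributions are standard models for lifetimes, loads and rainfall amounts. In such applications the quantity of interest is often a function $g(\beta)$ of the scale parameter, such as a mean, a rate, a survival probability or a return period. The accuracy of a sample of fixed size typically depends on the unknown $\beta$, so a prescribed accuracy calls for sampling in stages. Every stage causes a delay, and one would like to know how many are needed.

The classical results suggest that very few are. Following \cite{Stein}, \cite{BH} obtained two-stage unbiased estimators with prescribed variance for several parameters, including the gamma scale. For that parameter, \cite{ZK} constructed fixed-width intervals, and \cite{MR} and \cite{MRK} studied two-stage and purely sequential bounded risk estimation. \cite{Hall} showed that three stages already give nearly the efficiency of purely sequential estimation of a normal mean. General existence and nonexistence questions for estimation with fixed precision were treated by \cite{BR} and \cite{Takada}. In hypothesis testing, \cite{Bartroff} determined how the efficient number of stages depends on the cost charged per stage.

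For a general function of the scale, \cite{Uno} considered minimum risk estimation in the exponential case. \cite{HAW} took up bounded variance estimation of a strictly monotonic $g(\beta)$ in a gamma population with known shape $\alpha$, under the condition
\begin{equation}\label{HAWcond}
|g''(x)|\le\sum_{j=1}^{d}a_jx^{k_j},\qquad x>0,
\end{equation}
where the exponents $k_j$ are real. For a variance bound $b$, their purely sequential rule starts from a pilot sample of size $m$ and aims at the sample size
\begin{equation}\label{nstar}
n^*=v(\beta)/b,\qquad\text{where } v(\beta)=\beta^2\{g'(\beta)\}^2/\alpha .
\end{equation}
They close by proposing to weaken \eqref{HAWcond}.

In this paper, we determine how far the growth restriction in \eqref{HAWcond} can be weakened when $k$ stages and a pilot sample of size $m$ are allowed. We require that, for every $\beta$, the mean squared error be at most $b$ and the expected sample size be finite. Apart from a power bound on $g$ at infinity, the criterion is
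\[
\int_0^1\lambda_{k-2}\Big(\max\Big\{1,\ \sup_{0<\beta\le1}g(\beta)^2e^{-s/\beta}\Big\}\Big)\,s^{m\alpha-1}\,ds<\infty ,
\]
where $\lambda_l$ is the $l$-fold iterate of the inverse of $x\mapsto x^x$. Necessity holds for every function and every procedure, randomized or not. Sufficiency holds when $g$ is continuously differentiable and $\beta g'(\beta)$ meets the same criterion, which is automatic if $g$ is convex or concave near $0$ and near $\infty$. For $k\ge3$ our procedures also have expected sample size $n^*+o(1/b)$ as $b\to0$.

It follows that for every $k\ge3$ there is a smooth monotonic function that needs exactly $k$ stages under these requirements, however large the pilot sample is. We know of no earlier criterion that is exact in both the number of stages and the pilot size, nor of an infinite hierarchy of this kind for bounded risk estimation within a single one-parameter family.

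Several ingredients are borrowed. The lower bound uses the familiar two-point argument based on the Hellinger affinity \citep{LeCam}. Estimating from the last stage alone, and controlling the risk through the expected reciprocal of its size, is the device of \cite{BH}. Gaining efficiency from a preliminary batch that grows as $b\to0$ goes back to \cite{Muk}. The new steps are Lemmas \ref{path} and \ref{major}, which show from opposite sides that one stage is worth exactly one application of the inverse of $x^x$.

Section \ref{Theory} formulates the test and proves its necessity and sufficiency. Section \ref{Illu} applies it to the four examples of \cite{HAW} and to return periods, and establishes the strict hierarchy. Section \ref{Conc} contains closing remarks.

\section{Preliminaries, multistage estimation, and properties}\label{Theory}

Under $\PP_\beta$, let $X_1,X_2,\dots$ be independent $\Gamma(\alpha,\beta)$ variables, with density $x^{\alpha-1}e^{-x/\beta}/\{\Gamma(\alpha)\beta^\alpha\}$ on $x>0$. The shape $\alpha>0$ is known. Write $S_n=X_1+\dots+X_n$ and $\F_n=\sigma(U,X_1,\dots,X_n)$, where $U$ is an independent randomization variable whose law is free of $\beta$.

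For integers $k\ge2$ and $m\ge1$, a \textit{$(k,m)$-procedure} consists of finite cumulative sample sizes
\[
m=N_1\le N_2\le\dots\le N_k=N,
\]
with each $N_{j+1}$ measurable with respect to $\F_{N_j}$, and an $\F_N$-measurable estimator $\delta$. Stages may be empty. We call $g$ \textit{$(k,m)$-estimable} if for each $b>0$ some $(k,m)$-procedure satisfies
\begin{equation}\label{goal}
\E_\beta[\{\delta-g(\beta)\}^2]\le b\quad\text{and}\quad \E_\beta[N]<\infty\qquad\text{for all }\beta>0 .
\end{equation}
The first requirement bounds the variance by $b$. A bound on the variance alone would be met by a constant estimator.

Let $\lambda:[1,\infty]\to[1,\infty]$ be the inverse of $x\mapsto x^x$, and put $\lambda_0(x)=x$ and $\lambda_{l+1}=\lambda\circ\lambda_l$. With $\log_l$ denoting the $l$-fold logarithm,
\begin{equation}\label{lamasy}
\lambda_l(x)\sim\frac{\log_l x}{\log_{l+1}x}\qquad\text{as }x\to\infty,\quad l\ge1 .
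\end{equation}
For $f:(0,\infty)\to\mathbb{R}$, define the nonincreasing function
\[
G_f(s)=\max\Big\{1,\ \sup_{0<\beta\le1}f(\beta)^2e^{-s/\beta}\Big\}\in[1,\infty],\qquad s>0 .
\]
Throughout, $p=m\alpha$. Let $\T_{k,m}$ be the class of functions $f$ for which
\begin{equation}\label{A}
\int_0^1\lambda_{k-2}(G_f(s))\,s^{p-1}\,ds<\infty
\end{equation}
and
\begin{equation}\label{B}
\sup_{\beta\ge1}\beta^{-q}f(\beta)^2<\infty\qquad
\begin{cases}\text{for } q=p, & \text{if }k=2,\\ \text{for some }q>0, & \text{if }k\ge3.\end{cases}
\end{equation}
The letter $C$ denotes finite constants, at least $1$, that may change from line to line. They never depend on $\beta$ or on a running index.

\begin{lemma}\label{basic}
\textup{(i)} For $x,y,z\ge1$ and $l\ge0$, we have $\lambda_l(zx)\le z\lambda_l(x)$ and $\lambda_l(x+y)\le\lambda_l(x)+\lambda_l(y)$. For $l\ge1$, also $\lambda_l(x^z)\le z\lambda_l(x)$.

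\textup{(ii)} The class $\T_{k,m}$ is a vector space containing the constants, and it contains every function dominated in absolute value by a member. If $f\in\T_{k,m}$, then $G_f(s)<\infty$ for all $s>0$, and for each $\tau\ge1$ the function $f^*(\beta)=\sup_{\beta/\tau\le t\le\tau\beta}|f(t)|$ belongs to $\T_{k,m}$ with the same $q$.

\textup{(iii)} $\T_{k,m}\subset\T_{k,m+1}\subset\T_{k+1,1}$.
\end{lemma}
\begin{proof}
(i) If $t=\lambda(x)$, then $(zt)^{zt}\ge zx^z$. Hence $\lambda(zx)$ and $\lambda(x^z)$ are both at most $z\lambda(x)$, and iteration gives the first and third inequalities. The first says that $\lambda_l(x)/x$ is nonincreasing, which implies the second.

(ii) The first sentence follows from (i). Since $G_f$ is nonincreasing, \eqref{A} makes it finite. Together with \eqref{B}, this shows that $f$ is bounded on compact sets. Thus $f^*$ satisfies \eqref{B}, and it satisfies \eqref{A} because $G_{f^*}(s)\le G_f(s/\tau)+\sup_{1\le t\le\tau}f(t)^2$.

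(iii) The first inclusion is clear. By monotonicity, \eqref{A} gives $\lambda_{k-2}(G_f(s))\le Cs^{-p}$ on $(0,1]$. So $\lambda_{k-1}(G_f(s))\le C\log(e/s)$, whatever the value of $m$, and the second inclusion follows.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{Nec}
Let $g:(0,\infty)\to\mathbb{R}$ be arbitrary. Suppose that a $(k,m)$-procedure has $\sup_\beta\E_\beta[\{\delta-g(\beta)\}^2]\le B<\infty$, and that $\E_{\beta_0}[N]<\infty$ for at least one $\beta_0$. Then $g\in\T_{k,m}$.
\end{theorem}

Because $g$ is arbitrary, the theorem also constrains estimators that merely have bounded variance: their mean function must lie in $\T_{k,m}$.

We keep the hypotheses of the theorem throughout this subsection. Dividing the observations by $\beta_0$ and using Lemma \ref{basic}(ii), we may assume $\beta_0=1$. The density of $\PP_\beta$ with respect to $\PP_1$ on $\F_{N_{k-1}}$ is
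\[
L_\beta=\beta^{-\alpha N_{k-1}}\exp\{(1-1/\beta)S_{N_{k-1}}\}.
\]
The first lemma uses the fact that, given the past, the last stage is a sample of fixed size.

\begin{lemma}\label{last}
Let $A\in\F_{N_{k-1}}$ have $\PP_1(A)>0$, and let $0<x\le y$. Suppose that on $A$ we have $N\le M$, and $L_\beta\ge\kappa>0$ for all $\beta\in[x,y]$. Then
\[
\{g(x)-g(y)\}^2\le 4e^{\alpha/4}\,\frac{BM}{\kappa\PP_1(A)}\,\{1+\log(y/x)\}^2 .
\]
\end{lemma}
\begin{proof}
Let $Q_\beta$ be the law obtained by drawing $U$ and the first $k-1$ stages from $\PP_1(\cdot\mid A)$, and then drawing $\lfloor M\rfloor$ independent $\Gamma(\alpha,\beta)$ observations. The estimator $\delta$ is a function of this outcome. Under $\PP_\beta$, the observations after time $N_{k-1}$ are independent $\Gamma(\alpha,\beta)$ variables, independent of $\F_{N_{k-1}}$. Restricting the risk to $A$ therefore gives
\[
\int\{\delta-g(\beta)\}^2dQ_\beta\le R:=\frac{B}{\kappa\PP_1(A)},\qquad \beta\in[x,y].
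\]
Take $\beta,\beta'\in[x,y]$ with $|\log(\beta'/\beta)|\le M^{-1/2}$. Since $\cosh z\le e^{z^2/2}$,
\[
\int\sqrt{dQ_\beta\,dQ_{\beta'}}=\big\{\cosh\big(\tfrac12\log(\beta'/\beta)\big)\big\}^{-\alpha\lfloor M\rfloor}\ge e^{-\alpha/8}.
\]
Integrate $|g(\beta)-g(\beta')|\le|\delta-g(\beta)|+|\delta-g(\beta')|$ against $\sqrt{dQ_\beta\,dQ_{\beta'}}$. The Cauchy--Schwarz inequality yields $|g(\beta)-g(\beta')|\le2e^{\alpha/8}\sqrt R$. At most $\sqrt M\{1+\log(y/x)\}$ such steps lead from $x$ to $y$.
\end{proof}

Next we find events on which all observations of the first $k-1$ stages are tiny and yet the total sample size is limited. For $i\ge0$, put
\[
s_i=2^{-i},\qquad I_i=\{s_i/2<S_m\le s_i\},\qquad \mu_i=\E_1[N\mid I_i]+2^{ip/2}.
\]
As $S_m\sim\Gamma(p,1)$ under $\PP_1$ and $\E_1[N]<\infty$, we have
\begin{equation}\label{musum}
\PP_1(I_i)\ge2^{-ip}/C\qquad\text{and}\qquad\sum_{i\ge0}2^{-ip}\mu_i<\infty .
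\end{equation}

\begin{lemma}\label{path}
For each $i\ge0$ there are an event $A_i\subset I_i$ in $\F_{N_{k-1}}$, of positive probability, and a number $M_i$ such that $S_{N_{k-1}}\le(k-1)s_i$ and $N\le M_i$ on $A_i$, and such that $W_i=M_i/\PP_1(A_i\mid I_i)$ satisfies $\lambda_{k-2}(W_i)\le C\mu_i$.
\end{lemma}
\begin{proof}
Fix $i$, and write $s=s_i$, $\mu=\mu_i\ge2$ and $\PP^*=\PP_1(\cdot\mid I_i)$. Let $R_1=2\mu$ and $D_1=I_i\cap\{N_2\le R_1\}$. By Markov's inequality, $\PP^*(D_1)\ge1/2$. If $k=2$, take $A_i=D_1$ and $M_i=R_1$, so that $W_i\le4\mu$.

For $k\ge3$, we construct events $D_j\in\F_{N_j}$ inside $I_i$ and numbers $R_j\ge2\mu$, for $j\le k-1$, such that
\begin{equation}\label{ind}
\PP^*(D_j)\ge1/R_j,\qquad\text{and}\qquad S_{N_j}\le js,\ \ N_{j+1}\le R_j\ \text{ on }D_j .
\end{equation}
This holds for $j=1$. Suppose it holds for some $j\le k-2$. On $D_j$, stage $j+1$ has at most $R_j$ observations. Given $\F_{N_j}$, the probability that none of them exceeds $s/R_j$ is at least
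\[
\{\PP_1(X_1\le s/R_j)\}^{R_j}\ge\Big\{\frac{(s/R_j)^\alpha}{e\,\Gamma(\alpha+1)}\Big\}^{R_j}.
\]
Now $1/s\le R_j^{2/p}$ and $R_j\ge4$. So there is an $a\ge1$, depending only on $\alpha$ and $m$, such that
\[
\PP^*(D_j')\ge R_j^{-aR_j},\qquad\text{where } D_j'=D_j\cap\{S_{N_{j+1}}\le(j+1)s\}.
\]
Set
\begin{equation}\label{rec}
R_{j+1}=R_j^{(a+1)R_j},\qquad D_{j+1}=D_j'\cap\{N_{j+2}\le R_{j+1}\}\in\F_{N_{j+1}} .
\end{equation}
Markov's inequality gives $\PP^*(N_{j+2}>R_{j+1})\le\mu/R_{j+1}\le\frac12R_j^{-aR_j}$. Hence $\PP^*(D_{j+1})\ge\frac12R_j^{-aR_j}\ge1/R_{j+1}$, and \eqref{ind} holds for $j+1$.

Take $A_i=D_{k-1}$ and $M_i=R_{k-1}$, so that $W_i\le R_{k-1}^2$. Lemma \ref{basic}(i) gives $\lambda(R_{j+1})\le(a+1)R_j$, and then
\[
\lambda_{k-2}(W_i)\le2\lambda_{k-2}(R_{k-1})\le2(a+1)^{k-2}R_1=4(a+1)^{k-2}\mu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Nec}]
Let $0<x\le s_i$. On $A_i$, for every $\beta\in[x,s_i]$,
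\[
L_\beta\ge\beta^{-p}e^{-S_{N_{k-1}}/\beta}\ge2^{ip}e^{-(k-1)s_i/x}.
\]
Apply Lemma \ref{last} on $[x,s_i]$. Using \eqref{musum} and $(1+\log z)^2\le e^z$ for $z\ge1$, we get
\begin{equation}\label{incr}
\{g(x)-g(s_i)\}^2\le CW_i\,e^{ks_i/x},\qquad0<x\le s_i .
\end{equation}
In particular, $|g(x)-g(s_l)|\le C\sqrt{W_l}$ for $x\in[s_{l+1},s_l]$. Sum these bounds starting from $s_0=1$, and use \eqref{incr} itself when $x\le s_i$. This gives
\[
|g(x)|e^{-ks_i/(2x)}\le|g(1)|+C\sum_{l=0}^i\sqrt{W_l},\qquad0<x\le1 .
\]
Since $W_l\ge1$, the Cauchy--Schwarz inequality yields $G_g(ks_i)\le C\sum_{l\le i}2^{(i-l)p/2}W_l$. By Lemmas \ref{basic}(i) and \ref{path}, and by \eqref{musum},
\[
\sum_{i\ge0}2^{-ip}\lambda_{k-2}(G_g(ks_i))\le C\sum_{i\ge0}\sum_{l\le i}2^{-(i-l)p/2}\,2^{-lp}\mu_l\le C\sum_{l\ge0}2^{-lp}\mu_l<\infty .
\]
As $G_g$ is nonincreasing, \eqref{A} follows.

To prove \eqref{B}, choose $M$ so that $A=\{N\le M\}\in\F_{N_{k-1}}$ has $\PP_1(A)>0$. For $\beta\ge1$ we have $L_\beta\ge\beta^{-q}$ on $A$, with $q=p$ if $k=2$ and $q=\alpha M$ otherwise. Lemma \ref{last} gives $|g(y)-g(2^l)|\le C2^{lq/2}$ for $2^l\le y\le2^{l+1}$ and $l\ge0$. Summing a geometric series completes the proof.
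\end{proof}

\subsection{A procedure that attains the bound}

\begin{theorem}\label{Suf}
Let $g$ be continuously differentiable, and suppose that $g$ and $\beta\mapsto\beta g'(\beta)$ both belong to $\T_{k,m}$. Then $g$ is $(k,m)$-estimable. If $k\ge3$, the procedures satisfying \eqref{goal} can be chosen so that, for every $\beta$,
\begin{equation}\label{eff}
\lim_{b\to0}b\,\E_\beta[N]=v(\beta).
\end{equation}
In particular, $\E_\beta[N/n^*]\to1$ wherever $g'(\beta)\ne0$.
\end{theorem}

Fix a $q$ for which both functions satisfy \eqref{B}. We may assume that $q=r\alpha$ for an integer $r$, with $r=m$ when $k=2$. Define
\begin{equation}\label{wdef}
w(\beta)=1+\beta^q+\sup_{\beta/2\le t\le2\beta}\{g(t)^2+v(t)\},\qquad
u(\beta)=\begin{cases}w(\beta)^2,&\beta\le1,\\ w(\beta),&\beta>1.\end{cases}
\end{equation}
By Lemma \ref{basic}(ii), $\sqrt w\in\T_{k,m}$, and $w(\beta)\le C\beta^q$ for $\beta\ge1$. The first $k-1$ stages will produce an integrable statistic that is seldom much smaller than $w(\beta)$. The last stage will produce the estimate.

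We need some bounds for a variable $T\sim\Gamma(\nu,\beta)$, with $\nu>0$ arbitrary. From $\Gamma(\nu+1)\ge(\nu/e)^\nu$ and $\E[e^{T/(2\beta)}]=2^\nu$,
\begin{equation}\label{tails}
\PP(T\le t)\le\Big(\frac{et}{\nu\beta}\Big)^\nu,\qquad \PP(T>t)\le2^\nu e^{-t/(2\beta)} .
\end{equation}
For $e^3/\beta\le x\le\nu$, the first bound gives $\PP(T\le\nu/x)\le e^{-2\nu}\le e^{-2x}$. Hence, uniformly in $\nu$,
\begin{equation}\label{up}
\E[e^{\nu/T};T>1]\le1+\int_0^\nu e^x\,\PP(T\le\nu/x)\,dx\le1+\exp(e^3/\beta).
\end{equation}
Also, with $\Omega=\{T>\max(1,4\nu\beta)\}$, the second bound in \eqref{tails} gives
\begin{equation}\label{down}
e^{-2\nu/T}\le e^{-1/(2\beta)}\ \text{ on }\{T>1\}\setminus\Omega,\qquad\PP(\Omega)\le\exp[-\max\{\nu,1/(4\beta)\}].
\end{equation}

\begin{lemma}\label{major}
There is a $(k-1)$-stage sampling scheme with pilot size $m$, and a statistic $Z\ge1$ computed from it, such that $Z$ and the size of the scheme have finite means for every $\beta$, and
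\begin{equation}\label{Zprop}
C_0:=\sup_{\beta>0}\big\{w(\beta)\E_\beta[Z^{-1}]+u(\beta)\E_\beta[Z^{-2}]\big\}<\infty .
\end{equation}
\end{lemma}
\begin{proof}
For $j=1,\dots,k-1$, we construct from the first $j$ stages a statistic $Z_j\ge1$ such that
\begin{equation}\label{Zj}
\sup_{\beta\le1}w(\beta)^2\E_\beta[Z_j^{-2}]<\infty,\qquad \E_\beta[\lambda_{k-1-j}(Z_j)]<\infty\ \text{ for all }\beta>0 .
\end{equation}
Start with $Z_1=G_{\sqrt w}(S_m/4)$. For $\beta\le1$ we have $Z_1\ge w(\beta)e^{-S_m/(4\beta)}$, so $w(\beta)^2\E_\beta[Z_1^{-2}]\le2^p$. The second part of \eqref{Zj} follows from \eqref{A} for $\sqrt w$, because $G_{\sqrt w}$ is nonincreasing and the density of $S_m$ is at most $s^{p-1}/\{\Gamma(p)\beta^p\}$.

Given $Z_j$ with $j\le k-2$, put $l=k-1-j\ge1$ and $y=\lambda_l(Z_j)$. In stage $j+1$ take $n=\lceil2y/\alpha\rceil$ observations. This number has a finite mean by \eqref{Zj}. Let $T$ be their sum, let $\nu=n\alpha\ge2y$, and set
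\[
Z_{j+1}=\begin{cases}Z_j,&T\le1,\\ e^{\nu/T},&T>1.\end{cases}
\]
Given the past, $T\sim\Gamma(\nu,\beta)$. By \eqref{down},
\[
\E_\beta[Z_{j+1}^{-2}]\le\E_\beta[Z_j^{-2}]+2e^{-1/(4\beta)}.
\]
For $\beta\le1$ we have $w(\beta)^2e^{-1/(4\beta)}\le G_{\sqrt w}(1/8)^2<\infty$. This proves the first part of \eqref{Zj} for $j+1$.

For the second part, note that $\lambda_{l-1}(Z_j)=y^y\le\nu^{\nu/2}$ and $\lambda_{l-1}(x)\le x$. By \eqref{tails} and \eqref{up}, the conditional mean of $\lambda_{l-1}(Z_{j+1})$ given the past is at most
\[
\Big(\frac{e}{\beta\sqrt\nu}\Big)^\nu+1+\exp(e^3/\beta).
\]
For fixed $\beta$ this is bounded over $\nu\ge2$, so the induction is complete.

It remains to take care of large $\beta$. Let $T'$ be the pilot sum if $k=2$, and the sum of $r$ extra observations taken in stage 2 if $k\ge3$. Then $T'\sim\Gamma(q,\beta)$, and
\begin{equation}\label{large}
\E_\beta[(1+T')^{-q-1}]\le\frac{\beta^{-q}}{\Gamma(q)}\int_0^\infty\frac{t^{q-1}\,dt}{(1+t)^{q+1}}\le C\beta^{-q}.
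\end{equation}
The statistic $Z=Z_{k-1}+(1+T')^{q+1}$ has a finite mean. It satisfies \eqref{Zprop} on $\beta\le1$ by \eqref{Zj} and the Cauchy--Schwarz inequality, and on $\beta>1$ by \eqref{large} and $Z\ge1$.
\end{proof}

From $n$ fresh observations, let $\hat\beta_n$ be the maximum likelihood estimator of $\beta$, that is, their mean divided by $\alpha$. Define
\[
\delta_n=\begin{cases}0,&\text{if }\hat\beta_n<1/2\text{ and }|g(\hat\beta_n)|>n,\\ g(\hat\beta_n),&\text{otherwise.}\end{cases}
\]
For $\eta>0$, write $v_\eta(\beta)=\max\{v(t):|\log(t/\beta)|\le\eta\}$. Then $v_\eta\le w$ when $\eta\le1/2$.

\begin{lemma}\label{term}
Let $g$ be any continuously differentiable function with $g(\beta)^2\le C\beta^q$ for $\beta\ge1$, and let $u$ be given by \eqref{wdef}. For each $\eta\in(0,1/2]$ there is a constant $C_\eta$ such that, for all $n\ge1$ and $\beta>0$,
\[
\E_\beta[\{\delta_n-g(\beta)\}^2]\le\frac{e^{2\eta}v_\eta(\beta)}{n}+\frac{C_\eta u(\beta)}{n^2}.
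\]
\end{lemma}
\begin{proof}
Let $H=\{|\log(\hat\beta_n/\beta)|\le\eta\}$. The law of $\hat\beta_n/\beta$ is free of $\beta$, and Chernoff's bound gives $\PP_\beta(H^c)\le2e^{-c_\eta n}$ with $c_\eta>0$.

On $H$, the mean value theorem gives $\{g(\hat\beta_n)-g(\beta)\}^2\le\alpha e^{2\eta}v_\eta(\beta)(\hat\beta_n/\beta-1)^2$. The right side has mean $e^{2\eta}v_\eta(\beta)/n$. If $H$ occurs and the estimate is replaced by $0$, then $\beta<1$ and $w(\beta)\ge g(\hat\beta_n)^2>n^2$. In that case the loss is $g(\beta)^2\le w(\beta)\le u(\beta)/n^2$.

Finally, $\delta_n^2\le n^2+C\hat\beta_n^q$ always, so the loss never exceeds $Cw(\beta)\{n^2+(\hat\beta_n/\beta)^q\}$. Each positive moment of $\hat\beta_n/\beta$ is bounded in $n$. By the Cauchy--Schwarz inequality, $H^c$ contributes at most $Cw(\beta)n^2e^{-c_\eta n/2}$, which is at most a constant multiple of $u(\beta)/n^2$.
\end{proof}

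\begin{proof}[Proof of Theorem \ref{Suf}]
Run the scheme of Lemma \ref{major}. In stage $k$ take $n=\lceil\Delta Z\rceil$ observations, where $\Delta\ge1$ is a constant, and compute $\delta_n$ from this stage alone. Condition on the earlier stages and apply Lemma \ref{term} with $\eta=1/2$. By \eqref{Zprop}, the risk is at most $(e+C_{1/2})C_0/\Delta$ for every $\beta$. A large enough $\Delta$ gives \eqref{goal}.

Now let $k\ge3$, and fix $\eta\in(0,1/2]$ so small that $e^{-\eta}+eC_0\eta^2<1$. Add to stage 2 a separate batch of $\lceil b^{-1/2}\rceil$ observations, which the scheme of Lemma \ref{major} does not use. Its maximum likelihood estimator $\tilde\beta$ is independent of $Z$. Let $\tilde H=\{|\log(\tilde\beta/\beta)|\le\eta\}$. The probability $\epsilon_b=\PP_\beta(\tilde H^c)$ is free of $\beta$ and tends to $0$ with $b$. Take the size of the last stage to be
\begin{equation}\label{rule}
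n=\Big\lceil b^{-1}\Big(\eta Z+\min\big\{e^{3\eta}v_{2\eta}(\tilde\beta),\,Z/\eta^2\big\}\Big)\Big\rceil ,
\end{equation}
and again use $\delta_n$.

On $\tilde H$ we have $v_\eta(\beta)\le v_{2\eta}(\tilde\beta)\le v_{3\eta}(\beta)$, and therefore
\[
\frac{e^{2\eta}v_\eta(\beta)}{bn}\le e^{-\eta}+\frac{e\eta^2w(\beta)}{Z}.
\]
In every case $bn\ge\eta Z$. Lemma \ref{term}, \eqref{Zprop} and independence now give, for all $\beta$,
\[
b^{-1}\E_\beta[\{\delta_n-g(\beta)\}^2]\le e^{-\eta}+eC_0\eta^2+\frac{eC_0\epsilon_b}{\eta}+\frac{C_\eta C_0b}{\eta^2}.
\]
So there is a $b(\eta)>0$, free of $\beta$, such that for $b\le b(\eta)$ the risk is at most $b$ and $\epsilon_b\le\eta^3$. For these $b$, \eqref{rule} yields
\[
(1-\eta^3)\min\{v(\beta),\eta^{-2}\}\le b\,\E_\beta[n]\le b+2\eta\E_\beta[Z]+e^{3\eta}v_{3\eta}(\beta).
\]
The law of $Z$ depends on neither $b$ nor $\eta$, and for fixed $\beta$ the first $k-1$ stages have expected size $O(b^{-1/2})$. Let $\eta=\eta(b)$ tend to $0$ slowly enough that $b\le b(\eta(b))$ for all small $b$, and use the first procedure for the remaining $b$. Since $v$ is continuous, \eqref{eff} follows.
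\end{proof}

\begin{corollary}\label{Iff}
Let $g$ be continuously differentiable, with $g'$ monotonic near $0$ and monotonic near $\infty$. Then $g$ is $(k,m)$-estimable if and only if $g\in\T_{k,m}$. In that case, for $k\ge3$, \eqref{goal} and \eqref{eff} can be achieved together.
\end{corollary}
\begin{proof}
For all small and all large $\beta$, the value $g'(\beta)$ lies between the slopes of the chords of $g$ over $[\beta/2,\beta]$ and $[\beta,2\beta]$. Hence $\beta|g'(\beta)|\le C+4\sup_{\beta/2\le t\le2\beta}|g(t)|$ for all $\beta$. By Lemma \ref{basic}(ii), $\beta g'(\beta)$ belongs to $\T_{k,m}$ whenever $g$ does. Apply Theorems \ref{Nec} and \ref{Suf}.
\end{proof}

\section{Illustrations}\label{Illu}

We now evaluate the test for specific functions, in increasing order of difficulty.

\subsection{Illustration 1: functions of polynomial growth}

If $g\in\T_{2,m}$, then $g(\beta)^2\le eG_g(\beta)\le C\beta^{-p}$ for $\beta\le1$. Conversely, $|g(\beta)|\le C(\beta^\gamma+\beta^{-\gamma})$ with $\gamma>0$ gives $G_g(s)\le Cs^{-2\gamma}$ on $(0,1]$. Thus $\bigcup_m\T_{2,m}$ consists exactly of the functions bounded by powers of $\beta$ and $1/\beta$.

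Condition \eqref{HAWcond} implies such bounds for $g$ and $\beta g'$. Every function considered by \cite{HAW} is therefore $(2,m)$-estimable for large $m$. By Lemma \ref{basic}(iii) and Theorem \ref{Suf}, it also admits a first-order efficient three-stage procedure with any pilot size and with mean squared error at most $b$ for all $\beta$.

For their four examples, we obtain the exact pilot sizes for two stages. By Corollary \ref{Iff} and \eqref{B}, the mean $\alpha\beta$ is $(2,m)$-estimable if and only if $m\alpha\ge2$, and the variance $\alpha\beta^2$ if and only if $m\alpha\ge4$. For the rate $1/\beta$, the function $G_g(s)$ is of order $s^{-2}$, so the condition is $m\alpha>2$. For the survival probability $\PP_\beta(X>c)$, both $g$ and $\beta g'$ are bounded, so every $m$ works.

The guarantee \eqref{goal} does not hold for the plug-in rule $N=\inf\{n\ge m:n\ge v(\hat\beta_n)/b\}$ of \cite{HAW}, where now $\hat\beta_n=S_n/(n\alpha)$. For the survival probability it fails even asymptotically. Indeed, $v(x)\le e^{-c/x}$ for small $x$. So for small $b$ the rule stops at $m$, with an estimate near $0$, whenever $\hat\beta_m\le c/\log(1/b)$. For fixed $m$ and $\beta$, this event has probability of order $\{\log(1/b)\}^{-p}$. On the other hand, $N\to\infty$ almost surely, so $\E_\beta[g(\hat\beta_N)]\to g(\beta)>0$ by bounded convergence. The variance of $g(\hat\beta_N)$ is thus at least a positive multiple of $\{\log(1/b)\}^{-p}$. Hence the expansion $b+O(b^{3/2})$ in their Theorem 2.2 cannot hold in this example with $m$ fixed. We have not used that theorem.

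\subsection{Illustration 2: the return period under a random strength}

Let a load $X\sim\Gamma(\alpha,\beta)$ act on a component with independent strength $Y\in(0,\infty)$, whose distribution function $F$ is known. In independent repetitions, the mean number of trials up to the first failure is the return period
\[
g_F(\beta)=1/\rho(\beta),\qquad\text{where }\rho(\beta)=\PP_\beta(X\ge Y)=\E_\beta[F(X)].
\]
The function $g_F$ is smooth and strictly decreasing. The number of stages it needs can be read from the lower tail of $F$.

\begin{theorem}\label{Ret}
For $k\ge3$, the function $g_F$ is $(k,m)$-estimable if and only if
\begin{equation}\label{Ftest}
\int_0^1\lambda_{k-2}\big(1/F(s)\big)\,s^{m\alpha-1}\,ds<\infty .
\end{equation}
For $k=2$, condition \eqref{Ftest} is necessary.
\end{theorem}
\begin{proof}
Write $g=g_F$. Condition \eqref{B} holds because $g\le g(1)$ on $[1,\infty)$. The number $c_1=\inf_{x\ge0}e^{2x}\PP_1(X\ge x)$ lies in $(0,1]$. Together with \eqref{tails}, this gives
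\[
c_1F(s)e^{-2s/\beta}\le\rho(\beta)\le F(s)+2^\alpha e^{-s/(2\beta)},\qquad s,\beta>0 .
\]
The left inequality shows that $G_g(4s)\le\{c_1F(s)\}^{-2}$. For $s\le1$ with $0<F(s)\le1/e$, choose $\beta\le1$ so that $e^{-s/(2\beta)}=F(s)$. The right inequality then shows that
\[
G_g(s/2)\ge(1+2^\alpha)^{-2}/F(s).
\]
This also holds when $F(s)=0$, as is seen by letting $\beta\to0$. Since $F(0+)=0$, Lemma \ref{basic}(i) shows that $g\in\T_{k,m}$ implies \eqref{Ftest}, and that the converse holds for $k\ge3$.

Next, $|\beta\rho'(\beta)|=|\E_\beta[(X/\beta-\alpha)F(X)]|\le\sqrt\alpha$, so
\begin{equation}\label{deriv}
|\beta g'(\beta)|\le\sqrt\alpha\,g(\beta)^2 .
\end{equation}
As $G_{g^2}(s)=G_g(s/2)^2$, for $k\ge3$ the function $\beta g'(\beta)$ belongs to $\T_{k,m}$ whenever $g$ does. Theorems \ref{Nec} and \ref{Suf} finish the proof.
\end{proof}

\begin{corollary}\label{Strict}
For each $k_0\ge2$ and $m_0\ge1$, there is a smooth, strictly decreasing function that is $(k,m)$-estimable exactly when $k>k_0$, or $k=k_0$ and $m\ge m_0$.
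\end{corollary}
\begin{proof}
Let $\gamma=(m_0-\frac12)\alpha$. For $k_0=2$, take $g(\beta)=\beta^{-\gamma/2}$, for which $G_g(s)$ is of order $s^{-\gamma}$, and apply Corollary \ref{Iff}.

For $k_0\ge3$, let $l=k_0-2$ and let $\exp_l$ denote the $l$-fold exponential. Take $g_F$ with
\begin{equation}\label{Fl}
F(s)=1/\exp_l(s^{-\gamma}),\qquad0<s\le1 .
\end{equation}
By \eqref{lamasy}, $\lambda_l(1/F(s))\sim s^{-\gamma}/\{\gamma\log(1/s)\}$ as $s\to0$. So for $k=k_0$, condition \eqref{Ftest} holds if and only if $m\alpha>\gamma$. For $k<k_0$, the function $\lambda_{k-2}(1/F(s))$ grows faster than every power of $1/s$, and for $k>k_0$ it is $O(\log(1/s))$. Apply Theorem \ref{Ret}.
\end{proof}

The case $l=1$ of \eqref{Fl} is a Fr\'echet strength with index $\gamma$. Its return period needs exactly three stages if $m\alpha>\gamma$, and exactly four otherwise. For a lognormal strength, $\log(1/F(s))$ is of order $\{\log(1/s)\}^2$, so exactly three stages are needed for every $m$.

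The requirement of a finite expected sample size is essential here. If $F(s)>0$ for all $s>0$, the proof of Theorem \ref{Ret} shows that $G_{\sqrt w}$ is finite, with $q=p$ in \eqref{wdef}. The statistic $G_{\sqrt w}(S_m/4)+(1+S_m)^{p+1}$ then satisfies \eqref{Zprop}, so two stages already bound the risk. When \eqref{Ftest} fails, Theorem \ref{Nec} says that every $(k,m)$-procedure with bounded risk has $\E_\beta[N]=\infty$ at every $\beta$.

\subsection{Illustration 3: the return period of a fixed level}

For a constant strength $c>0$ we get $g(\beta)=1/\PP_\beta(X>c)$, the reciprocal of the survival probability, and \eqref{Ftest} fails for all $k$ and $m$. We therefore allow a random number of stages. The sequence $m=N_1\le N_2\le\cdots$ is now infinite, with $N_{j+1}$ still $\F_{N_j}$-measurable. The number of stages $K$ is the first $j$ with $N_{j+1}=N_j$, and the sequence is constant from then on. We require $K<\infty$ almost surely for every $\beta$, and put $N=N_K$. Let $t_0=1$ and $t_{j+1}=e^{t_j}$.

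\begin{theorem}\label{Tower}
Let $g(\beta)=1/\PP_\beta(X>c)$ and $m\ge1$.

\textup{(i)} For every procedure with bounded mean squared error, $\PP_\beta(K>j)>0$ for all $j$ and $\beta$. If moreover $\E_{\beta_0}[N]<\infty$, there is an integer $d\ge0$ such that $\PP_{\beta_0}(K>j)\ge1/t_{j+d}$ for all $j\ge1$.

\textup{(ii)} For each $b>0$, some procedure satisfies \eqref{goal} and has, for each $\beta$, $\PP_\beta(K>j)\le1/t_j$ for all sufficiently large $j$.
\end{theorem}
\begin{proof}
(i) Rescaling only changes $c$, so it suffices to prove both claims under $\PP_1$. Let $B$ bound the risk, and let $A=\{S_N\le c\}$. For $\beta\le1$, the density of $\PP_\beta$ with respect to $\PP_1$ on $\F_N$ is at least $e^{-c/\beta}$ on $A$. Therefore
\[
\{g(\beta)-g(1)\}^2\PP_1(A)\le2\E_1[\{\delta-g(\beta)\}^2;A]+2B\le2B(e^{c/\beta}+1).
\]
Since $g(\beta)=e^{(c+o(1))/\beta}$ as $\beta\to0$, we get $\PP_1(A)=0$. Consequently, $\PP_1(K>j)\ge\PP_1(S_{N_j}\le c)$. The right side is positive, because each stage $i$ is finite and so has sum at most $c2^{-i}$ with positive conditional probability.

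If $\E_1[N]<\infty$, we make this quantitative by the induction of Lemma \ref{path}, with $\PP_1$ in place of $\PP^*$. Choose $R_1\ge\max\{4,2\E_1[N]\}$ so large that $D_1=\{S_m\le c/2,\,N_2\le R_1\}$ has probability at least $1/R_1$. Suppose that $R_j\ge\max\{R_1,2^j\}$ and $\PP_1(D_j)\ge1/R_j$, and that $S_{N_j}\le c(1-2^{-j})$ and $N_{j+1}\le R_j$ on $D_j\in\F_{N_j}$. Let $D_j'$ be the part of $D_j$ on which no observation of stage $j+1$ exceeds $c/(2R_j^2)$. On $D'_j$ that stage has sum at most $c2^{-j-1}$. Also $\PP_1(D_j')\ge R_j^{-aR_j}$, with $a\ge1$ depending only on $\alpha$ and $c$. Define $R_{j+1}$ and $D_{j+1}$ by \eqref{rec}. Markov's inequality carries the hypothesis to $j+1$ as before.

Thus $\PP_1(K>j)\ge1/R_j$ for all $j$. If $R_1$ is chosen large enough in terms of $a$, then \eqref{rec} gives $R_{j+1}^2\le\exp(R_j^2)$. So $R_j\le t_{j+d}$ for all $j$ as soon as $R_1^2\le t_{1+d}$.

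(ii) By rescaling the data we may take $c=1/200$. Define $w$ and $u$ by \eqref{wdef} with $q=p$. By \eqref{deriv}, $w(\beta)\le C\beta^p$ for $\beta\ge1$, and
\[
w(\beta)^2\le Cg(\beta/2)^8\le Ce^{1/(8\beta)},\qquad\beta\le1.
\]
Take batches of sizes $n_1=m$ and $n_j=\lceil t_j/\alpha\rceil$ for $j\ge2$. Let $T_j$ be the sum of batch $j$ and $\nu_j=n_j\alpha$. Stop at the first batch $J$ with $T_J>1$, and set
\[
Z=e^{\nu_J/T_J}+(1+S_m)^{p+1}.
\]
For fixed $\beta$ and large $j$, \eqref{tails} gives $\PP_\beta(J>j)\le e^{-2\nu_j}\le t_{j+1}^{-2}$. Hence $J$ and $n_1+\dots+n_J$ have finite means. So does $Z$, since \eqref{up} gives $\E_\beta[e^{\nu_J/T_J}]\le\E_\beta[J]\{1+\exp(e^3/\beta)\}$. By \eqref{down} and a union bound,
\[
\E_\beta[Z^{-2}]\le e^{-1/(2\beta)}+e^{-1/(8\beta)}\sum_{j\ge1}e^{-\nu_j/2}\le Ce^{-1/(8\beta)} .
\]
Together with \eqref{large}, this proves \eqref{Zprop}. One further stage of size $\lceil\Delta Z\rceil$ gives \eqref{goal}, as in the first paragraph of the proof of Theorem \ref{Suf}. Finally, $K=J+1$, so $\PP_\beta(K>j)\le t_j^{-2}$ for large $j$.
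\end{proof}

\subsection{Summary of the illustrations}

Table \ref{Tab} collects the results. Each entry is both necessary and sufficient.

\begin{table}[h!]
\small
\caption{Pilot sizes $m$ for which $g$ is $(k,m)$-estimable}
\label{Tab}
\vskip .2cm
\centering
\begin{tabular}{lcccc}
\hline
$g(\beta)$ & $k=2$ & $k=3$ & $k=4$ & $k\ge5$\\
\hline
Survival probability & all & all & all & all\\
Mean & $m\alpha\ge2$ & all & all & all\\
Rate & $m\alpha>2$ & all & all & all\\
Variance & $m\alpha\ge4$ & all & all & all\\
Return period, lognormal strength & none & all & all & all\\
Return period, Fr\'echet strength of index $\gamma$ & none & $m\alpha>\gamma$ & all & all\\
Return period, strength \eqref{Fl} with $l=2$ & none & none & $m\alpha>\gamma$ & all\\
Return period of a fixed level & none & none & none & none\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{Conc}

We have determined how fast a function of the gamma scale may grow if it is to be estimated in $k$ stages with bounded mean squared error and finite expected sample size. The results bear on the question of \cite{HAW} in two ways.

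First, the two ends of the parameter space behave differently. At $\beta=\infty$, polynomial growth cannot be relaxed with any fixed number of stages. At $\beta=0$, polynomial growth is the limit only for two stages, and every further stage admits strictly more functions.

Second, for the functions in Corollary \ref{Iff}, efficiency costs no additional stage once three are available. Whenever the risk can be bounded in $k\ge3$ stages with a finite expected sample size, it can be bounded with the same $k$ and $m$ at an expected sample size of $n^*+o(1/b)$.

The lower bound needs no regularity, but the matching construction needs control of $g'$. We have not characterized the estimable functions whose derivative is far larger than the function itself. Our procedures were designed to establish attainability, and we have not optimized their constants or studied their second-order behavior.

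\end{document}
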